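# A Short Proof of the Asymptotics of Iterated Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui and Lu characterized the test error of two ridge-regularized empirical risk minimizations (ERMs) run in sequence on one Gaussian mixture sample, the second loss being a function of the first-stage predictions. We give a short, self-contained proof of their theorem, with the same order parameters, equations and rate $n^{-1/4}$, under slightly weaker smoothness assumptions. The two stages are treated as a single triangular system. Deleting $k$ of the $n$ samples moves its solution, and the normalized traces of its inverse Jacobian, by order $\sqrt{k/n}$ at most. This deterministic bound yields all the concentration that the theorem needs. Adding one sample then gives the self-consistent equations as the entries of two matrix identities.

## 1 Introduction

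Take $n$ labeled samples $(x_i,y_i)$ with $x_i\in\mathbb R^d$, and fit two linear models to them, one after the other:

$$\hat w_0=\arg\min_w\ \frac1n\sum_{i=1}^n\ell_0(\langle w,x_i\rangle,y_i)+\frac{\lambda_0}2\|w\|^2,$$

$$\hat w=\arg\min_w\ \frac1n\sum_{i=1}^n\ell(\langle w,x_i\rangle,\langle\hat w_0,x_i\rangle,y_i)+\frac\lambda2\|w\|^2 .$$

Sample reweighting and pool-based active learning both take this form. For $n\asymp d$, the first problem is classical (El Karoui, 2013; Donoho and Montanari, 2016; Thrampoulidis et al., 2018). The second is harder, because $\hat w_0$ makes each of its summands depend on every sample.

Cui and Lu (2026, Theorem 2.1) described the test error of $\hat w$ through finitely many scalars, and showed that these scalars satisfy explicit equations up to errors $\tilde O(n^{-1/4})$. Their proof, the only one we know of, nests two leave-one-out analyses. It builds a surrogate estimator for each stage and proves concentration separately for seven statistics. The trace statistics are the most laborious, and require fourth derivatives of the loss and leave-two-out estimates.

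The **main contribution** of this note is a proof that needs none of these steps. It rests on three observations.

- **One triangular system.** The two optimality conditions form a single equation with a block triangular Jacobian. Each step is therefore done once, and the three trace parameters become one $2\times2$ matrix.
- **Concentration from deleting many samples.** Deleting one sample changes the relevant statistics by order $n^{-1/2}$ at most, which is too weak for the Efron–Stein inequality. The same computation, however, gives $\sqrt{k/n}$ for $k$ samples. Product measures concentrate at Hamming distance $k\approx\sqrt n$, so every such statistic concentrates at rate $n^{-1/4}$.
- **No further loss in the Gaussian approximation.** We apply this principle directly to the square root of a Gram matrix. The rate $n^{-1/4}$ then passes to the law of the predictions, even when their covariance is degenerate.

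Section 2 states the theorem and discusses earlier work. The complete proof is in Appendices A–E, and Appendix F records the three classical facts it uses.

## 2 Asymptotics of two iterated ERMs

### 2.1 Setting

**Data —** A sample is a triple $(x,c,\epsilon)$. The class $c$ lies in a fixed finite set $\mathcal V$, and the noise $\epsilon\in\mathbb R$ has finite moments of all orders. The covariate is $x=\mu_c+z$, with $z\sim\mathcal N(0,I_d)$ independent of $(c,\epsilon)$. The label is a function of $(s,c,\epsilon)$, where $s=\langle\beta,x\rangle$, and we absorb this function into the losses. The numbers

$$\varrho=\|\beta\|^2,\qquad \nu_c=\langle\beta,\mu_c\rangle,\qquad\rho_{cc'}=\langle\mu_c,\mu_{c'}\rangle$$

do not depend on $d$. The training set consists of $n$ independent samples, and $n,d\to\infty$ with $\alpha=n/d=\Theta(1)$.

**Estimators —** For fixed $\lambda,\lambda_0>0$, the estimators $\hat w_0,\hat w$ are those of the introduction, with Borel losses $\ell_0(u,s,c,\epsilon)$ and $\ell(r,u,s,c,\epsilon)$.

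**Assumption 2.1.** Both losses are convex and differentiable in their first argument. There is $K=O(\operatorname{polylog}n)$ such that, for every $(s,c,\epsilon)$, the map

$$f:\ (r,u)\mapsto\big(\partial_r\ell(r,u,s,c,\epsilon),\ \partial_u\ell_0(u,s,c,\epsilon)\big)^\top$$

is $C^1$, satisfies $\|f\|\le K$ and $\|\nabla f\|_F\le K$, and has a Jacobian $\nabla f$ that is $K$-Lipschitz in Frobenius norm.

The assumptions of Cui and Lu (2026, Appendix A) imply this one. We do not use their conditions on fourth derivatives, on the values of the losses at zero, or on the invertibility of the Gram matrix of $\beta$ and the $\mu_c$. As in their work, no regularity in $(s,c,\epsilon)$ is required.

**Summary statistics —** Let $\Phi$ be the expected Gram matrix of the vectors $\hat w,\hat w_0,\beta,(\mu_c)_{c\in\mathcal V}$, and let $\Psi_c$ be its column associated with $\mu_c$. Their entries are named as follows:

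$$\Phi=\begin{pmatrix}q&t&\theta&m^\top\\ t&q_0&\theta_0&m_0^\top\\ \theta&\theta_0&\varrho&\nu^\top\\ m&m_0&\nu&\rho\end{pmatrix},\qquad \Psi_c=\begin{pmatrix}m_c\\ m_{0,c}\\ \nu_c\\ \rho_c\end{pmatrix}.$$

For instance, $q=\mathbb E\|\hat w\|^2$ and $t=\mathbb E\langle\hat w,\hat w_0\rangle$. Next, with derivatives evaluated at the $i$-th sample and its fitted predictions, set

$$H=\lambda I_d+\frac1n\sum_i\partial_r^2\ell_i\,x_ix_i^\top,\quad H_0=\lambda_0I_d+\frac1n\sum_i\partial_u^2\ell_{0,i}\,x_ix_i^\top,\quad G=\frac1n\sum_i\partial_u\partial_r\ell_i\,x_ix_i^\top,$$

$$V=\tfrac1n\mathbb E\operatorname{tr}H^{-1},\qquad V_0=\tfrac1n\mathbb E\operatorname{tr}H_0^{-1},\qquad\chi=\tfrac1n\mathbb E\operatorname{tr}[H^{-1}GH_0^{-1}].$$

These are the definitions used by Cui and Lu.

**Error terms —** For a scalar, vector or matrix $Y$, random or not, $Y=\tilde O(\eta_n)$ means that $(\mathbb E\|Y\|^j)^{1/j}=O(\eta_n\operatorname{polylog}n)$ for each fixed $j\ge1$. Such bounds can be added, multiplied (by Hölder's inequality) and passed through conditional expectations.

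### 2.2 The asymptotic characterization

Conditionally on $(c,\epsilon)$, let $g=(g_1,g_2,g_3,(g_{c'})_{c'\in\mathcal V})\sim\mathcal N(\Psi_c,\Phi)$. With $\operatorname{prox}_h(y)=\arg\min_v\{h(v)+\frac12(v-y)^2\}$, define

$$u=\operatorname{prox}_{V_0\ell_0(\cdot,g_3,c,\epsilon)}(g_2),\qquad r=\operatorname{prox}_{V\ell(\cdot,u,g_3,c,\epsilon)}\big(g_1+\chi\,\partial_u\ell_0(u,g_3,c,\epsilon)\big).\tag{1}$$

Below, derivatives of $\ell$ are evaluated at $(r,u,g_3,c,\epsilon)$ and those of $\ell_0$ at $(u,g_3,c,\epsilon)$. We abbreviate

$$a=\partial_r^2\ell,\qquad b=\partial_u\partial_r\ell,\qquad a_0=\partial_u^2\ell_0,\qquad\delta=1+Va,\qquad\delta_0=1+V_0a_0 .$$

**Theorem 2.2** (Cui and Lu, 2026)**.** *Suppose Assumption 2.1 holds. Let $L$ be $O(\operatorname{polylog}n)$-Lipschitz in its first argument, with $|L(0,s,c,\epsilon)|\le|Q_L(s,\epsilon)|$ for a polynomial $Q_L$ of bounded degree and $O(\operatorname{polylog}n)$ coefficients. Then the test metric $\mathcal E_{\rm gen}=\mathbb E_{x,c,\epsilon}[L(\langle\hat w,x\rangle,\langle\beta,x\rangle,c,\epsilon)]$ satisfies*

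$$\mathcal E_{\rm gen}=\mathbb E[L(g_1,g_3,c,\epsilon)]+\tilde O(n^{-1/4}).\tag{2}$$

*Moreover, each of the following equations holds up to an additive error $\tilde O(n^{-1/4})$, for all $c'\in\mathcal V$:*

$$\theta=-\tfrac1\lambda\mathbb E[g_3\,\partial_r\ell],\quad q=-\tfrac1\lambda\mathbb E[r\,\partial_r\ell],\quad t=-\tfrac1\lambda\mathbb E[u\,\partial_r\ell],\quad m_{c'}=-\tfrac1\lambda\mathbb E[g_{c'}\,\partial_r\ell],\tag{3}$$

$$\theta_0=-\tfrac1{\lambda_0}\mathbb E[g_3\,\partial_u\ell_0],\quad q_0=-\tfrac1{\lambda_0}\mathbb E[u\,\partial_u\ell_0],\quad m_{0,c'}=-\tfrac1{\lambda_0}\mathbb E[g_{c'}\,\partial_u\ell_0],\tag{4}$$

$$\frac1{\alpha V}=\lambda+\mathbb E\Big[\frac a\delta\Big],\qquad\frac1{\alpha V_0}=\lambda_0+\mathbb E\Big[\frac{a_0}{\delta_0}\Big],\tag{5}$$

$$\chi=\frac{\dfrac1\alpha\,\dfrac{\mathbb E[b/\delta_0]}{\lambda_0+\mathbb E[a_0/\delta_0]}-\mathbb E\Big[\dfrac{ab\,VV_0}{\delta\delta_0}\Big]}{\lambda+\mathbb E\Big[\dfrac a{\delta\delta_0}\Big]} .\tag{6}$$

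The original states (2) in $L_1$; here it holds in every $L_j$. Like the original, the theorem says that the summary statistics satisfy the equations, and makes no claim about uniqueness of solutions.

The proof works with the matrix form of these objects. Put

$$\Lambda=\begin{pmatrix}\lambda&0\\0&\lambda_0\end{pmatrix},\quad\Gamma=\begin{pmatrix}V&-\chi\\0&V_0\end{pmatrix},\quad p_\star=\begin{pmatrix}r\\u\end{pmatrix},\quad J_\star=\nabla f(p_\star)=\begin{pmatrix}a&b\\0&a_0\end{pmatrix}.$$

The first-order conditions of the two proximal problems (1) then read

$$p_\star+\Gamma f(p_\star)=(g_1,g_2)^\top.\tag{7}$$

Likewise, (5) and (6) will follow from the three nonzero entries of

$$\Lambda\Gamma+\mathbb E\big[J_\star\Gamma(I_2+J_\star\Gamma)^{-1}\big]=\alpha^{-1}I_2+\tilde O(n^{-1/4}).\tag{8}$$

These are the usual single-stage equations, with triangular matrices in place of scalars.

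### 2.3 Related works

**Leave-one-out analyses —** Deriving a proximal equation from the effect of one sample, and a trace equation from the identity $HH^{-1}=I$, is the method of El Karoui (2013, 2018). Cui and Lu (2026) extended it to two stages. We keep their overall plan, including the derivation of (3)–(4) from inner products with the optimality condition, but use none of their lemmas. Exact leave-one-out identities with an averaged Hessian appear, for example, in Rad and Maleki (2020).

**Other approaches —** Celentano et al. (2025) prove a state evolution for general sequences of saddle point problems with centered Gaussian data, using conditioning and a sequential Gordon inequality. Their result does not directly give Theorem 2.2. For one stage, Bellec and Shen (2021) obtain proximal representations from Stein's formula.

**Origin of the tools —** Stacking a two-step estimator into one estimating equation is classical in fixed dimension (Newey, 1984). Matrix-valued corrections are familiar from multi-output ERM (Tan and Bellec, 2023; Asgari et al., 2025), and triangular ones from the study of iterative algorithms (Bellec and Tan, 2024). Combining stability with McDiarmid's inequality follows Bousquet and Elisseeff (2002). The infimum in Lemma C.1 is the extension formula of McShane (1934), which Combes (2015) used for functions that are Hamming-Lipschitz on a likely event. We apply it to functions that are only Hölder-$\frac12$ there.

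## 3 Conclusions

The characterization of iterated ERMs follows from one deterministic estimate on the deletion of $k$ samples. For $k\approx\sqrt n$ the estimate gives concentration, and for $k=1$ it leads to the self-consistent equations. The dependence between the stages only adds an off-diagonal entry to each matrix. This route does not recover the $\tilde O(1/n)$ variance bounds that Cui and Lu prove as intermediate lemmas, which are sharper than their theorem requires.

## References

- H. Araki and S. Yamagami (1981). An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.* 81.
- K. Asgari, A. Montanari and B. Saeed (2025). Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953.
- P. C. Bellec and Y. Shen (2021). Derivatives and residual distribution of regularized M-estimators with application to adaptive tuning. arXiv:2107.05143.
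- P. C. Bellec and K. Tan (2024). Uncertainty quantification for iterative algorithms in linear models with application to early stopping. arXiv preprint.
- O. Bousquet and A. Elisseeff (2002). Stability and generalization. *J. Mach. Learn. Res.* 2.
- M. Celentano, C. Cheng, A. Pananjady and K. A. Verchand (2025). State evolution beyond first-order methods I. arXiv:2507.19611.
- R. Combes (2015). An extension of McDiarmid's inequality. arXiv:1511.05240.
- H. Cui and Y. M. Lu (2026). Asymptotic theory of iterated empirical risk minimization, with applications to active learning. arXiv:2601.23031.
- K. R. Davidson and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.
- D. Donoho and A. Montanari (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probab. Theory Related Fields* 166.
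- N. El Karoui (2013). Asymptotic behavior of unregularized and ridge-regularized high-dimensional robust regression estimators: rigorous results. arXiv:1311.2445.
- N. El Karoui (2018). On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Related Fields* 170.
- C. McDiarmid (1989). On the method of bounded differences. *Surveys in Combinatorics*.
- E. J. McShane (1934). Extension of range of functions. *Bull. Amer. Math. Soc.* 40.
- W. K. Newey (1984). A method of moments interpretation of sequential estimators. *Economics Letters* 14.
- K. Rahnama Rad and A. Maleki (2020). A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. *J. R. Stat. Soc. B* 82.
- K. Tan and P. C. Bellec (2023). Multinomial logistic regression: asymptotic normality on null covariates in high-dimensions. arXiv:2305.17825.
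- C. Thrampoulidis, E. Abbasi and B. Hassibi (2018). Precise error analysis of regularized M-estimators in high dimensions. *IEEE Trans. Inform. Theory* 64.

## Appendix A. Notations and the stacked problem

**Datasets —** A dataset $D$ is any finite indexed family of samples. Both ERMs are defined on $D$ with the normalization $1/n$, whatever the size of $D$. Their minimizers exist and are unique by strong convexity.

Let $X$ be the matrix with rows $x_i^\top$, $i\in D$, and let $\kappa=\|X\|/\sqrt n$, where $\|\cdot\|$ is the operator norm. Deleting samples cannot increase $\kappa$. We write $Y\lesssim Y'$ for the deterministic inequality

$$Y\le C(1+K+\kappa)^C\,Y',$$

where $C$ depends only on $\lambda,\lambda_0$ and the bounds on $\alpha$. For $n$ or $n+1$ independent samples, the prefactor is $\tilde O(1)$ by Lemma F.1(i).

**The stacked equation —** Set

$$\mathbf w=\begin{pmatrix}\hat w\\ \hat w_0\end{pmatrix}\in\mathbb R^{2d},\qquad W=[\hat w,\hat w_0]\in\mathbb R^{d\times2},\qquad\mathbf x_i=\begin{pmatrix}x_i&0\\0&x_i\end{pmatrix}\in\mathbb R^{2d\times2}.$$

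The two predictions on sample $i$ form the vector $p_i=\mathbf x_i^\top\mathbf w=W^\top x_i$. Let $f_i$ be the map $f$ with parameters $(s_i,c_i,\epsilon_i)$, and let $J_i=\nabla f_i(p_i)$. The two optimality conditions are

$$(\Lambda\otimes I_d)\,\mathbf w+\frac1n\sum_{i\in D}\mathbf x_if_i(p_i)=0.\tag{9}$$

**Triangular matrices —** Let $\mathcal T$ be the set of upper triangular $2\times2$ matrices with nonnegative diagonal. It is closed under products and averages. It contains $\Gamma$ and, by convexity of the losses, every value of $\nabla f$.

Call a family $A=(A_i)_{i\in D}$ *admissible* if $A_i\in\mathcal T$ and $\|A_i\|_F\le K$ for all $i$. For such a family, define

$$\mathcal H_D(A)=\Lambda\otimes I_d+\frac1n\sum_{i\in D}\mathbf x_iA_i\mathbf x_i^\top .$$

The Jacobian of (9) is $\mathcal H=\mathcal H_D(J)$, and

$$\mathcal H=\begin{pmatrix}H&G\\0&H_0\end{pmatrix},\qquad\mathcal H^{-1}=\begin{pmatrix}H^{-1}&-H^{-1}GH_0^{-1}\\0&H_0^{-1}\end{pmatrix}.\tag{10}$$

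Every $\mathcal H_D(A)$ has this shape. Its diagonal blocks are symmetric and at least $\lambda I_d$ and $\lambda_0I_d$, and its corner block has norm at most $K\kappa^2$. The inversion formula in (10), applied to blocks and to scalars, therefore gives

$$\|\mathcal H_D(A)^{-1}\|\lesssim1\quad(A\text{ admissible}),\qquad\|(I_2+T)^{-1}\|\le1+\|T\|\quad(T\in\mathcal T).\tag{11}$$

For a $2d\times2d$ matrix $S$, let $\tau(S)$ be the $2\times2$ matrix formed by the traces of its four blocks, divided by $n$. By Cauchy–Schwarz, $\|\tau(S)\|_F\le\frac{\sqrt d}n\|S\|_F$. We set $\hat\Gamma=\tau(\mathcal H^{-1})$. By (10) and (11), $\mathbb E\hat\Gamma=\Gamma=\tilde O(1)$.

**Three norm bounds —** The matrix $[\mathbf x_i]_{i\in D}$, obtained by placing the $\mathbf x_i$ side by side, has operator norm $\kappa\sqrt n$. Hence, for vectors or matrices $v_i,\mathbf v,A_i$ of compatible sizes,

$$\Big\|\frac1n\sum_i\mathbf x_iv_i\Big\|^2\lesssim\frac1n\sum_i\|v_i\|^2,\qquad\sum_i\|\mathbf x_i^\top\mathbf v\|^2\lesssim n\|\mathbf v\|^2,\qquad\Big\|\frac1n\sum_i\mathbf x_iA_i\mathbf x_i^\top\Big\|_F^2\lesssim\sum_i\|A_i\|_F^2.\tag{12}$$

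## Appendix B. Leave-$k$-out estimates

**Lemma B.1** (Deleting $k$ samples)**.** *Let $D'$ be obtained from $D$ by deleting $k$ samples, and mark the quantities computed on $D'$ with a prime. For $i\in D'$, let $\bar J_i=\int_0^1\nabla f_i\big(p_i'+y(p_i-p_i')\big)\,dy$. Then $\bar J$ is admissible and*

$$\mathbf w-\mathbf w'=-\mathcal H_{D'}(\bar J)^{-1}\,\frac1n\sum_{i\in D\setminus D'}\mathbf x_if_i(p_i).\tag{13}$$

*Moreover, with $\kappa$ computed on $D$,*

$$\|\mathbf w-\mathbf w'\|\lesssim\sqrt{k/n},\qquad\sum_{i\in D'}\big(\|J_i-J_i'\|_F^2+\|\bar J_i-J_i'\|_F^2\big)\lesssim k,\qquad\|\hat\Gamma-\hat\Gamma'\|_F\lesssim\sqrt{k/n}.\tag{14}$$

*Proof.* Each $\bar J_i$ is an average of values of $\nabla f_i$, so $\bar J$ is admissible. For $i\in D'$ we have $f_i(p_i)-f_i(p_i')=\bar J_i\mathbf x_i^\top(\mathbf w-\mathbf w')$. Subtracting the equations (9) for $D$ and $D'$ thus gives (13).

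The first bound in (14) follows from (13), (11) and the first bound in (12), since $\|f_i\|\le K$.

The second bound in (12) then gives $\sum_{i\in D'}\|p_i-p_i'\|^2\lesssim k$. As $\nabla f_i$ is $K$-Lipschitz, this proves the second bound in (14).

Finally, the third bound in (12) gives

$$\|\mathcal H-\mathcal H'\|_F^2\lesssim\sum_{i\in D'}\|J_i-J_i'\|_F^2+\sum_{i\in D\setminus D'}\|J_i\|_F^2\lesssim k .$$

Therefore $\|\hat\Gamma-\hat\Gamma'\|_F\le\frac{\sqrt d}n\|\mathcal H^{-1}(\mathcal H'-\mathcal H)\mathcal H'^{-1}\|_F\lesssim\sqrt{k/n}$. ∎

Taking $D'=\emptyset$, for which $\mathbf w'=0$, shows that $W=\tilde O(1)$ on the training set.

## Appendix C. Concentration of stable statistics

Consider a measurable function $F$ of a dataset, with values in a Euclidean space of bounded dimension. We call $F$ *stable* if $\|F(D)-F(D')\|\lesssim\sqrt{k/n}$ whenever $D'$ is obtained from $D$ by deleting $k$ samples.

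**Lemma C.1** (Stable statistics concentrate)**.** *If $F$ is stable, then on the training set $F-\mathbb EF=\tilde O(n^{-1/4})$.*

*Proof.* We may assume that $F$ is real-valued and $F(\emptyset)=0$, so that $|F|\lesssim1$ on datasets of size $n$. Let $\mathcal G$ be the set of $n$-tuples of samples with $\kappa\le\kappa_0$, where $\kappa_0$ is the constant of Lemma F.1(i). Then $\mathbb P(\mathcal G^c)\le e^{-n/2}$.

Let $h(D_1,D_2)$ be the number of positions at which two $n$-tuples differ. Deleting these positions from either tuple leaves the same dataset. Hence there is a deterministic $K_1=O(\operatorname{polylog}n)$ such that $|F|\le K_1$ on $\mathcal G$ and, for $D_1,D_2\in\mathcal G$,

$$|F(D_1)-F(D_2)|\le K_1\sqrt{h(D_1,D_2)/n}\le K_1n^{-1/4}+K_1n^{-3/4}\,h(D_1,D_2).\tag{15}$$

The last step is the arithmetic–geometric mean inequality. For every $n$-tuple $D$, define

$$\tilde F(D)=\inf_{D_2\in\mathcal G}\big\{F(D_2)+K_1n^{-3/4}\,h(D,D_2)\big\}.$$

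This function is universally measurable, since its strict sublevel sets are projections of Borel sets.

By (15), $F-K_1n^{-1/4}\le\tilde F\le F$ on $\mathcal G$. Also, $|\tilde F|\le2K_1n^{1/4}$ everywhere, $F=\tilde O(1)$, and $\mathcal G^c$ has exponentially small probability. It follows that $F-\tilde F=\tilde O(n^{-1/4})$.

Changing one sample changes $\tilde F$ by at most $K_1n^{-3/4}$. McDiarmid's inequality (Lemma F.2) gives

$$\mathbb P\big(|\tilde F-\mathbb E\tilde F|\ge yK_1n^{-1/4}\big)\le2e^{-2y^2}.$$

Thus $\tilde F-\mathbb E\tilde F=\tilde O(n^{-1/4})$, and the lemma follows. ∎

Let $P$ be the orthogonal projection onto $\mathcal S=\operatorname{span}(\beta,(\mu_c)_{c\in\mathcal V})$, and let $P^\perp=I_d-P$. Define

$$M=PW,\qquad R=(W^\top P^\perp W)^{1/2}.$$

Both columns of $M$ lie in $\mathcal S$ and $R$ is $2\times2$, so both statistics take values in spaces of bounded dimension. Lemma B.1 shows that $M$ and $\hat\Gamma$ are stable. Together with Lemma F.3, applied to $P^\perp W$ and $P^\perp W'$, it shows that $R$ is stable too. Writing $\bar M=\mathbb EM$ and $\bar R=\mathbb ER$, we conclude that

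$$\|M-\bar M\|_F+\|R-\bar R\|_F+\|\hat\Gamma-\Gamma\|_F=\tilde O(n^{-1/4}).\tag{16}$$

## Appendix D. Distribution of the predictions

From now on, $D$ is the training set and $(x,c,\epsilon)$ is an independent fresh sample. The symbols $\mathbf x$ and $f$ without an index refer to this sample. We describe the predictions on it before and after it joins the training set.

### D.1 Before adding the sample

**Lemma D.1** (Gaussian coupling)**.** *One can construct $g$ so that $g\sim\mathcal N(\Psi_c,\Phi)$ conditionally on $(D,c,\epsilon)$, and*

$$g_3=\langle\beta,x\rangle,\qquad g_{c'}=\langle\mu_{c'},x\rangle\quad(c'\in\mathcal V),\qquad(g_1,g_2)^\top=W^\top x+\tilde O(n^{-1/4}).$$

*Proof.* Take a polar decomposition $P^\perp W=UR$, where $U\in\mathbb R^{d\times2}$ is a measurable function of $D$ with orthonormal columns in $\mathcal S^\perp$. This is possible even when $R$ is singular, since $\dim\mathcal S^\perp\ge2$ for large $d$. With $\zeta=U^\top x$,

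$$W^\top x=M^\top Px+R\zeta .$$

Conditionally on $(D,c,\epsilon)$, the vectors $Px\sim\mathcal N(\mu_c,P)$ and $\zeta\sim\mathcal N(0,I_2)$ are independent. Draw $\zeta'\sim\mathcal N(0,\Delta)$ independently of everything else, where

$$\Delta=\mathbb E\big[(M-\bar M)^\top(M-\bar M)+(R-\bar R)^2\big].$$

This matrix is positive semidefinite, and $\Delta=\tilde O(n^{-1/2})$ by (16). Define $g_3$ and $g_{c'}$ as in the statement, and

$$(g_1,g_2)^\top=\bar M^\top Px+\bar R\zeta+\zeta'.$$

Since $Px$ and $\zeta$ are $\tilde O(1)$, (16) gives $(g_1,g_2)^\top-W^\top x=\tilde O(n^{-1/4})$.

The vector $g$ is a deterministic linear function of $(Px,\zeta,\zeta')$, so it is conditionally Gaussian. The pair $(g_1,g_2)$ has conditional mean $\bar M^\top\mu_c=\mathbb E[W]^\top\mu_c$ and covariance

$$\bar M^\top\bar M+\bar R^2+\Delta=\mathbb E[M^\top M+R^2]=\mathbb E[W^\top W].$$

For $v\in\mathcal S$, its covariance with $\langle v,x\rangle$ is $\bar M^\top v=\mathbb E[W]^\top v$. The remaining means and covariances are inner products among $\beta$ and the $\mu_{c'}$. These are exactly the entries of $\Psi_c$ and $\Phi$. ∎

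We use this $g$ to define $p_\star$ and $J_\star$. Since $g_3=\langle\beta,x\rangle$ exactly, the map $f$ in (7) is that of the fresh sample.

### D.2 After adding the sample

The next lemma allows the family $A$ to depend on the fresh sample. This is what makes surrogate estimators unnecessary.

**Lemma D.2** (Quadratic forms)**.** *Let $A$ be any random admissible family with $\sum_{i\in D}\|A_i-J_i\|_F^2=\tilde O(1)$. Then*

$$\tfrac1n\,\mathbf x^\top\mathcal H_D(A)^{-1}\mathbf x=\Gamma+\tilde O(n^{-1/4}).$$

*Proof.* The matrix $\mathcal H$ and the $x_i$ are independent of the fresh sample. Moreover $\|\mathcal H^{-1}\|\lesssim1$ and $\max_i\|x_i\|\lesssim\sqrt n$. Applying Lemma F.1(ii) to each block of $\mathcal H^{-1}$ gives

$$\tfrac1n\,\mathbf x^\top\mathcal H^{-1}\mathbf x=\hat\Gamma+\tilde O(n^{-1/2}),\qquad\max_{i\in D}\|\mathbf x_i^\top\mathcal H^{-1}\mathbf x\|=\tilde O(\sqrt n).\tag{17}$$

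By the resolvent identity,

$$\big(\mathcal H_D(A)^{-1}-\mathcal H^{-1}\big)\mathbf x=\mathcal H_D(A)^{-1}\,\frac1n\sum_{i\in D}\mathbf x_i\,(J_i-A_i)\,\mathbf x_i^\top\mathcal H^{-1}\mathbf x .$$

By (11) and the first bound in (12), the norm of this matrix is

$$\lesssim n^{-1/2}\Big(\sum_{i\in D}\|J_i-A_i\|_F^2\Big)^{1/2}\max_{i\in D}\|\mathbf x_i^\top\mathcal H^{-1}\mathbf x\|=\tilde O(1).$$

Since $\|\mathbf x\|/n=\tilde O(n^{-1/2})$, replacing $\mathcal H$ by $\mathcal H_D(A)$ in the first part of (17) costs $\tilde O(n^{-1/2})$. By (16), replacing $\hat\Gamma$ by $\Gamma$ costs $\tilde O(n^{-1/4})$. ∎

Let $D^+$ be $D$ with the fresh sample appended as sample $n+1$. A superscript $+$ marks quantities computed on $D^+$.

**Proposition D.3** (The added sample)**.** *Let $Q^+=\frac1n\mathbf x^\top(\mathcal H^+)^{-1}\mathbf x$. Then*

$$p_{n+1}^+=p_\star+\tilde O(n^{-1/4}),\qquad J_{n+1}^+=J_\star+\tilde O(n^{-1/4}),\qquad Q^+=\Gamma(I_2+J_\star\Gamma)^{-1}+\tilde O(n^{-1/4}).$$

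*Proof.* Apply Lemma B.1 to the pair $(D^+,D)$, with $k=1$. By (14), both $(\bar J_i)_{i\in D}$ and $(J_i^+)_{i\in D}$ satisfy the hypothesis of Lemma D.2.

Multiplying (13) by $\mathbf x^\top$ gives the exact identity

$$p_{n+1}^++\big[\tfrac1n\mathbf x^\top\mathcal H_D(\bar J)^{-1}\mathbf x\big]f(p_{n+1}^+)=W^\top x .$$

By Lemmas D.1 and D.2, it follows that $p_{n+1}^++\Gamma f(p_{n+1}^+)=(g_1,g_2)^\top+\tilde O(n^{-1/4})$. Subtracting (7) yields

$$(I_2+\Gamma T)(p_{n+1}^+-p_\star)=\tilde O(n^{-1/4}),$$

where $T$ is the average of $\nabla f$ over the segment from $p_\star$ to $p_{n+1}^+$. We have $\Gamma T\in\mathcal T$ and $\Gamma T=\tilde O(1)$, so (11) proves the first claim. The second follows because $\nabla f$ is $K$-Lipschitz.

For the third, let $Q=\frac1n\mathbf x^\top\mathcal H_D(J^+)^{-1}\mathbf x$. Since $\mathcal H^+=\mathcal H_D(J^+)+\frac1n\mathbf xJ_{n+1}^+\mathbf x^\top$, the resolvent identity gives

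$$Q^+(I_2+J_{n+1}^+Q)=Q .$$

Now $Q=\Gamma+\tilde O(n^{-1/4})$ by Lemma D.2, and $Q^+=\tilde O(1)$ by (11). Hence $Q^+(I_2+J_\star\Gamma)=\Gamma+\tilde O(n^{-1/4})$. As $J_\star\Gamma\in\mathcal T$, one more use of (11) finishes the proof. ∎

## Appendix E. Proof of Theorem 2.2

### E.1 Self-consistent equations

We take expectations in two exact identities on $D^+$. The $n+1$ samples are exchangeable, so the expectation of each sum $\frac1n\sum_{i\le n+1}$ below is $1+\frac1n$ times that of its last term. That term is $\tilde O(1)$, so dropping the factor $1+\frac1n$ costs $\tilde O(1/n)$. By (14),

$$W^+=W+\tilde O(n^{-1/2}),\qquad\hat\Gamma^+=\hat\Gamma+\tilde O(n^{-1/2}).\tag{18}$$

**Overlaps —** On $D^+$, equation (9) reads

$$W^+\Lambda=-\frac1n\sum_{i\le n+1}x_i\,f_i(p_i^+)^\top.$$

Fix $c'\in\mathcal V$, multiply on the left by $[W^+,\beta,\mu_{c'}]^\top$, and take expectations. On the left, use (18). On the right, the last term is $[W^+,\beta,\mu_{c'}]^\top x\,f(p_{n+1}^+)^\top$, and its first factor is the column $(p_{n+1}^+,g_3,g_{c'})$, which is $\tilde O(1)$. Since $f$ is bounded by $K$ and $K$-Lipschitz, Proposition D.3 lets us replace $p_{n+1}^+$ by $p_\star$. We obtain

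$$\begin{pmatrix}q&t\\t&q_0\\\theta&\theta_0\\m_{c'}&m_{0,c'}\end{pmatrix}\Lambda=-\mathbb E\left[\begin{pmatrix}r\\u\\g_3\\g_{c'}\end{pmatrix}\begin{pmatrix}\partial_r\ell&\partial_u\ell_0\end{pmatrix}\right]+\tilde O(n^{-1/4}).$$

The first column is (3), and the second column contains (4).

**Traces —** For a $2\times2$ matrix $T$ and a $2d\times2d$ matrix $S$, blockwise multiplication shows that

$$\tau\big((\Lambda\otimes I_d)S\big)=\Lambda\,\tau(S),\qquad\tau(\mathbf x_iT\mathbf x_i^\top S)=T\cdot\tfrac1n\mathbf x_i^\top S\,\mathbf x_i .$$

Applying $\tau$ to $\mathcal H^+(\mathcal H^+)^{-1}=I_{2d}$ therefore gives

$$\Lambda\hat\Gamma^++\frac1n\sum_{i\le n+1}J_i^+\cdot\tfrac1n\mathbf x_i^\top(\mathcal H^+)^{-1}\mathbf x_i=\alpha^{-1}I_2 .$$

The last term of the sum is $J_{n+1}^+Q^+$. Taking expectations, and using (18) and Proposition D.3, proves (8).

It remains to read off the entries of (8). We have

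$$I_2+J_\star\Gamma=\begin{pmatrix}\delta&bV_0-a\chi\\0&\delta_0\end{pmatrix},\qquad J_\star\Gamma(I_2+J_\star\Gamma)^{-1}=\begin{pmatrix}\dfrac{aV}\delta&\dfrac{bV_0-a\chi}{\delta\delta_0}\\[2mm]0&\dfrac{a_0V_0}{\delta_0}\end{pmatrix}.$$

Up to errors $\tilde O(n^{-1/4})$, equation (8) thus says that

$$V\Big(\lambda+\mathbb E\frac a\delta\Big)=\frac1\alpha,\qquad V_0\Big(\lambda_0+\mathbb E\frac{a_0}{\delta_0}\Big)=\frac1\alpha,\qquad\chi\Big(\lambda+\mathbb E\frac a{\delta\delta_0}\Big)=V_0\,\mathbb E\frac b{\delta\delta_0}.\tag{19}$$

Since $0\le a/\delta\le K$, the first relation forces $1/V\le2\alpha(\lambda+K)$ for large $n$. Likewise $1/V_0\le2\alpha(\lambda_0+K)$. We may therefore divide the first two relations by $V$ and $V_0$, which gives (5).

Next, $1/\delta=1-aV/\delta$, so the right side of the third relation equals

$$V_0\,\mathbb E\Big[\frac b{\delta_0}\Big]-\mathbb E\Big[\frac{ab\,VV_0}{\delta\delta_0}\Big].$$

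In the first term, substitute $V_0=\alpha^{-1}(\lambda_0+\mathbb E[a_0/\delta_0])^{-1}+\tilde O(n^{-1/4})$ from (19), noting that $|b/\delta_0|\le K$. Dividing by $\lambda+\mathbb E[a/(\delta\delta_0)]\ge\lambda$ gives (6).

### E.2 The test metric

The growth condition on $L$ makes all expectations below finite. In Lemma D.1, the triple $(g,c,\epsilon)$ is independent of $D$, and $g_3=\langle\beta,x\rangle$. Hence

$$\begin{aligned}\big|\mathcal E_{\rm gen}-\mathbb E[L(g_1,g_3,c,\epsilon)]\big|&=\big|\mathbb E\big[L(\langle\hat w,x\rangle,g_3,c,\epsilon)-L(g_1,g_3,c,\epsilon)\,\big|\,D\big]\big|\\&\le\operatorname{Lip}(L)\;\mathbb E\big[\,|\langle\hat w,x\rangle-g_1|\,\big|\,D\big]=\tilde O(n^{-1/4}).\end{aligned}$$

This is (2), and Theorem 2.2 is proved. ∎

## Appendix F. Classical auxiliary lemmas

**Lemma F.1** (Gaussian estimates)**.**

*(i) For $N\in\{n,n+1\}$ independent samples, $\kappa=\tilde O(1)$, and $\mathbb P(\kappa>\kappa_0)\le e^{-n/2}$ for some constant $\kappa_0$.*

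*(ii) Let $v_1,\dots,v_n\in\mathbb R^d$ and $S\in\mathbb R^{d\times d}$ be independent of the sample $(x,c,\epsilon)$. Then*

$$\max_i|\langle v_i,x\rangle|=\tilde O(1)\max_i\|v_i\|,\qquad x^\top Sx-\operatorname{tr}S=\tilde O(\sqrt n)\,\|S\| .$$

*Proof.* (i) We have $\|X\|\le\|Z\|+\sqrt N\max_c\|\mu_c\|$, where $Z$ is an $N\times d$ matrix of independent standard Gaussians. Both claims follow from the bound $\mathbb P(\|Z\|>\sqrt N+\sqrt d+y)\le e^{-y^2/2}$, valid for $y\ge0$ (Davidson and Szarek, 2001, Theorem II.13).

(ii) Condition on the $v_i$, $S$ and $c$, and rescale so that $\max_i\|v_i\|\le1$ and $\|S\|\le1$. The terms involving $\mu_c$ have bounded moments. The first claim follows from a union bound over $n$ Gaussian tails. For the second, symmetrize and diagonalize $S$. Then $z^\top Sz-\operatorname{tr}S=\sum_{l\le d}\sigma_l(\xi_l^2-1)$, with $|\sigma_l|\le1$ and independent standard Gaussians $\xi_l$. The summands are independent and centered with bounded moments, so the $2j$-th moment of the sum is $O(d^j)$. ∎

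**Lemma F.2** (McDiarmid, 1989)**.** *Let $F$ be a real function of $n$ independent random variables, and suppose that changing one argument changes $F$ by at most $\eta$. Then $\mathbb P(|F-\mathbb EF|\ge y)\le2\exp\big(-2y^2/(n\eta^2)\big)$ for all $y\ge0$.*

**Lemma F.3** (Araki and Yamagami, 1981)**.** *For real matrices $A,B$ of the same size,*

$$\|(A^\top A)^{1/2}-(B^\top B)^{1/2}\|_F\le\sqrt2\,\|A-B\|_F .$$

*Proof.* We recall the standard argument. Let $S,S'$ be symmetric, with eigenvalues $\sigma_i,\sigma_j'$ and orthonormal eigenvectors $e_i,e_j'$, and write $|S|=(S^2)^{1/2}$. Then

$$\big\||S|-|S'|\big\|_F^2=\sum_{i,j}(|\sigma_i|-|\sigma_j'|)^2\langle e_i,e_j'\rangle^2\le\sum_{i,j}(\sigma_i-\sigma_j')^2\langle e_i,e_j'\rangle^2=\|S-S'\|_F^2 .$$

Take $S=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$, and define $S'$ from $B$ in the same way. The lower right block of $|S|-|S'|$ is $(A^\top A)^{1/2}-(B^\top B)^{1/2}$, and $\|S-S'\|_F^2=2\|A-B\|_F^2$. ∎
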